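\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Ba}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\geqct}{\geq_{\rm ct}}
\newcommand{\eqct}{=_{\rm ct}}
\newcommand{\Tab}{\mathit{Tab}}
\newcommand{\One}{\mathit{One}}
\newcommand{\Card}{\mathit{Card}}
\newcommand{\Least}{\mathit{Least}}
\newcommand{\Max}{\mathit{Max}}
\newcommand{\Min}{\mathit{Min}}
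\newcommand{\PR}{\mathit{PR}}
\newcommand{\card}{\mathit{card}}
\newcommand{\dom}{\mathit{domain}}
\newcommand{\Sig}[1]{\mathbf{\Sigma}^0_{#1}}
\newcommand{\Pii}[1]{\mathbf{\Pi}^0_{#1}}
\newcommand{\Del}[1]{\mathbf{\Delta}^0_{#1}}
\newcommand{\rest}{\!\upharpoonright\!}

\begin{document}
\title{Kolmogorov Complexity\\ and Borel Representations of Integers:\\
the Hierarchy on a Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}
Ferbus-Zanda and Grigorieff computed the Kolmogorov complexities of some
set theoretical semantics of integers, found them linearly ordered, and
proposed to read this order as a scale of abstraction. We construct such a
scale for all Borel semantics. Our results hold on a Turing cone, i.e.\
relative to every sufficiently powerful oracle.

First, let a program print a finite table and use the semantics to point at
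one entry. The complexities so obtained from arbitrary Borel semantics are
well-ordered up to an additive constant. Two distinct ones differ by
$n-O(\log n)$ on some integer below $2^n$.

Second, suppose that the complexity of a Borel semantics does not grow under
nondecreasing recursive maps, and that the complexity of a sum is recursively
bounded in those of its two terms. Then it is a member of that well-ordering,
or it is $K_{\max}$ or $K_{\min}$ relative to a transfinite jump. Here the
error grows more slowly than any unbounded nondecreasing recursive function.
At this precision, the pairs $K_{\max},K_{\min}$ are the only incomparable
ones.

Third, a Borel semantics in which indexed sums are computable has complexity
$K$, $K_{\max}$ or $K_{\min}$ relative to a transfinite jump, up to an
additive constant.
\end{abstract}

\section{Introduction}

\begin{notation}
{\bf 1.} We write $f\leqct g$ if $f\leq g+c$ for some constant $c$, and
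$f\eqct g$ if this holds in both directions. Plain Kolmogorov complexity with
oracle $A$ is denoted $K^A$.

\noindent{\bf 2.} A statement about $A$ holds \emph{on a cone} if, for some
$Z$, it holds for all $A\geq_T Z$.

\noindent{\bf 3.} We fix an optimal enumeration $(W^A_p)$ of the $A$-r.e.\
subsets of $\N$ by binary words. Thus every uniformly $A$-r.e.\ family is of
the form $(W^A_{h(p)})$ with $h$ total $A$-recursive and $|h(p)|\leqct|p|$.

\noindent{\bf 4.} Let $m^A(x)=\min\{K^A(N):N\geq x\}$. When $A$ is understood,
$f\lesssim g$ means that $f\leqct g+c\,m^A$ for some $c$, and $f\simeq g$
means that this holds in both directions.
\end{notation}

The function $m^A$ is an inverse of the busy beaver function. If $\varphi$ is
any unbounded nondecreasing $A$-recursive function then
$m^A\leqct\log(1+\varphi)$, since an upper bound for $x$ can be computed from
$\varphi(x)$.

\begin{definition}[Borel representations]
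A \emph{representation} is a partial surjection $R:P(\N)\to\N$. It is
\emph{Borel} if all sets $R^{-1}(x)$ are. Their members are the \emph{names}
of $x$. The complexity of $R$ with oracle $A$ is
$$K^A_R(x)=\min\{|p|:R(W^A_p)=x\}.$$
\end{definition}

This is the effectivization by r.e.\ sets of Ferbus-Zanda \& Grigorieff, 2008
\cite{FG}. Taking for $R(X)$ the cardinal of $X$ gives $K^A_{\max}$, the
complexity for infinite computations of Becher \& Daicz \& Chaitin, 2001
\cite{BDC}. Taking the least element of $X$ gives $K^A_{\min}$
(cf.\ \cite{FG,FG2}).

\subsection{Kolmogorov complexity and degrees of abstraction}

The paper \cite{FG} studies Church iterators, cardinals of sets, indexes of
equivalence relations, and differences (denoted $\Delta$) of such integers.
Restricted to nonnegative values, these are Borel representations. Up to a
constant, their complexities form the following strictly decreasing chain:
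$$\begin{array}{c|c|c|c|c}
\mathit{Church}&\card&\Delta\card&\mathit{index}&\Delta\mathit{index}\\
\hline
\rule{0pt}{13pt}K^A&K^A_{\max}&K^{A'}&K^{A'}_{\max}&K^{A''}
\end{array}$$
Its authors suggest that the position in this chain tells how abstract a
semantics is. We ask whether there is a single scale on which every semantics
has a position.

There are two evident obstacles (cf.\ Rk.\ref{rk:sharp}). A representation
may conceal an arbitrary oracle. Working on a cone removes this effect. A
representation may also treat some integers better than others, say the even
ones. One remedy is to let the program decide what each represented integer
stands for.

\begin{definition}[The $\Tab$ operation]\label{def:tab}
A name for $\Tab(R)$ is a set $\{2t\}\cup\{2u+1:u\in X\}$ where $t$ codes a
finite table $(a_0,\dots,a_N)$ of integers and $R(X)\leq N$. Its value is
$a_{R(X)}$.
\end{definition}

Call \emph{Wadge algebra} a proper Boolean subalgebra of the Borel subsets of
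$\N^\N$ which is closed under continuous preimages and under gluing along
countable clopen partitions. By classical results, these algebras are
well-ordered by inclusion (cf.\ Lemma \ref{l:alg}).

\begin{theorem}[Well-ordering theorem]\label{thm:A}
There is a map $R\mapsto\Lambda(R)$ from the Borel representations onto the
Wadge algebras with the following properties.

\noindent{\bf 1.} If $\Lambda(R)\subseteq\Lambda(S)$ then
$K^A_{\Tab(S)}\leqct K^A_{\Tab(R)}$ on a cone.

\noindent{\bf 2.} If $\Lambda(R)\subsetneq\Lambda(S)$ then, on a cone, there
is a constant $c$ such that for every $n$ some $x<2^{n+c}$ satisfies
$$K^A_{\Tab(R)}(x)\geq n\qquad\mbox{and}\qquad K^A_{\Tab(S)}(x)\leq K^A(n)+c.$$
Hence the complexities $K_{\Tab(R)}$ of Borel representations, compared on a
cone, are well-ordered by $\geqct$.
\end{theorem}

We call $\Lambda(R)$ the \emph{degree} of $R$. There are uncountably many
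degrees between those of $\mathit{Church}$ and $\Delta\card$
(cf.\ Rk.\ref{rk:examples}).

The other remedy is to keep $K_R$ itself and to assume two laws. Both hold for
the five complexities above.
\begin{itemize}
\item[(M)] $K^A_R\circ\varphi\leqct K^A_R$ for every nondecreasing total
$A$-recursive $\varphi$.
\item[(S)] There is a total $A$-recursive $F$ such that $K^A_R(x+y)\leq F(i)$
whenever $K^A_R(x)\leq i$ and $K^A_R(y)\leq i$.
\end{itemize}

\begin{theorem}[Hierarchy theorem]\label{thm:B}
{\bf 1.} Let $R$ be a Borel representation satisfying (M) and (S) on a cone.
Then exactly one of the following holds.
\begin{itemize}
\item[i.] $K^A_R\simeq K^A_{\Tab(R)}$ on a cone.
\item[ii.] For some countable ordinal $\alpha$,
$K^A_R\simeq K^{A^{(\alpha)}}_{\max}$ on a cone.
\item[iii.] For some countable ordinal $\alpha$,
$K^A_R\simeq K^{A^{(\alpha)}}_{\min}$ on a cone.
\end{itemize}
{\bf 2.} Among the complexities of such representations, the relation
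``$\,\gtrsim$ on a cone'' is well-founded. Two of them are incomparable if and
only if they fall under ii and iii with the same $\alpha$.

\noindent{\bf 3.} Suppose $R$ is Borel and, on a cone, the inequality in (M)
holds for all total $A$-recursive $\varphi$, monotone or not. Then case i
holds, without assuming (S).
\end{theorem}

Thus the cardinal semantics, its mirror image and their jumps are the only
exceptions to linearity under these laws. The error term $m^A$ is optimal up
to a constant factor (cf.\ Rk.\ref{rk:sharp}).

Our last result explains why the examples of \cite{FG} meet so few levels of
the scale. Say that $R$ \emph{has indexed sums} relative to $A$ if, for all
uniformly $A$-r.e.\ families $(V_p)$ and $(V_{p,i})$, there is a uniformly
$A$-r.e.\ family $(V'_p)$ such that
$$R(V'_p)=\sum_{i<R(V_p)}R(V_{p,i})$$
whenever the right side is defined. By the characterizations in
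\cite[\S8--10]{FG}, the five examples have indexed sums, provided
$\mathit{index}$ is replaced by $\mathit{index}-1$.

\begin{theorem}\label{thm:C}
Let $R$ be a Borel representation which has indexed sums on a cone. Then there
is a countable ordinal $\alpha$ such that one of the following holds on a
cone:
$$K^A_R\eqct K^{A^{(\alpha)}},\qquad K^A_R\eqct K^{A^{(\alpha)}}_{\max},
\qquad K^A_R\eqct K^{A^{(\alpha)}}_{\min}.$$
\end{theorem}

For such semantics, the Min/Max hierarchy of \cite{FG3} is therefore
exhaustive once it is continued into the transfinite.

\subsection{Kolmogorov complexities and bounded lists of functions}

The use of Borel determinacy (Martin, 1975 \cite{Ma}) to study complexity on a
cone comes from Muchnik, Mezhirov, Shen \& Vereshchagin, 2010 \cite{MMSV}. In
our setting it shows that $K_S\leqct K_R$ on a cone exactly when an $R$-name
can be continuously turned into a list of $S$-names, of bounded length, one of
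which has the right value. So we have to classify Borel partitions up to
bounded lists.

Without lists, Wadge reducibility on partitions into three pieces already has
arbitrarily large finite antichains (cf.\ Selivanov \cite{Se}, and Kihara \&
Montalb\'an \cite{KM} for its structure). Well-orders are known to appear when
many queries are allowed. Steel, 1982 \cite{St}, proved this for jump
operators. Day, Downey \& Westrick, 2019 \cite{DDW}, proved it for the
truth-table degrees of Baire class one functions, and Kihara, 2019 \cite{Ki},
for parallelized continuous Weihrauch degrees of functions.

In those results the right to combine answers is part of the reducibility.
A program for $K_{\Tab(R)}$ evaluates a single name, and $R$ need not offer
any way to merge two names. Our main step (Thm.\ref{thm:bounded}) shows that,
up to lists of bounded length, the ability to merge arises by itself. In
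particular, $K_{\Tab(R)}$ satisfies the usual upper bound for pairs on a cone
(Cor.\ref{cor:pairs}).

\subsection{Road map of the paper}

In \S\ref{s:transfer} we translate inequalities between complexities into
statements about families of functions. In \S\ref{s:alg} we attach a family to
each Wadge algebra and define the degree. The combinatorial core is
\S\ref{s:cascade}. From it, \S\ref{s:char} derives Thms.\ref{thm:A} and
\ref{thm:B}. Thm.\ref{thm:C} is proved in \S\ref{s:sums}.

\section{From complexities to families of functions}\label{s:transfer}

\subsection{Coverings and games}

\begin{notation}
Let $\Ba=\N^\N$. We identify $\Ba^k$ with $\Ba$ by applying a bijection
$\N^k\to\N$ at each coordinate. A \emph{function on $\Ba$} is a partial map
$\Ba\to\N$ with Borel fibres, identified with its graph. We write $f\leq g$ if
$f\subseteq g\circ\theta$ for some continuous $\theta:\Ba\to\Ba$. (When one
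side is an integer, $\leq$ keeps its numerical meaning.) The characteristic
function of a set $X$ is $\chi_X$.

A map $\theta:\Ba\to\Ba$ is \emph{causal} if $\theta(x)(t)$ depends only on
$x(0),\dots,x(t-1)$. A causal map is continuous. It has a fixed point,
obtained by recursion on $t$.
\end{notation}

\begin{definition}[Coverings]
A family $\G$ of functions \emph{$k$-covers} $f$ if
$f\subseteq g_1\cup\dots\cup g_k$ for some $g_i\in\G$. We write
$\F\preceq\G$ if there is one $k$ such that $\G$ $k$-covers every member of
$\F$. This is a preorder. Its equivalence is denoted $\approx$.
\end{definition}

\begin{lemma}[The game lemma]\label{l:game}
Let $f,g$ be functions on $\Ba$ and $k\geq1$. One of the following holds.
\begin{itemize}
\item[a.] $f\subseteq g\circ\theta_1\cup\dots\cup g\circ\theta_k$ for some
continuous $\theta_i$.
\item[b.] There is a causal $\sigma:\Ba^k\to\Ba$ such that
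$f(\sigma(y_1,\dots,y_k))$ is always defined and differs from every $g(y_i)$
which is defined.
\end{itemize}
\end{lemma}
\begin{proof}
In round $t$, player I plays $x(t)$ and then player II plays
$y_1(t),\dots,y_k(t)$. Player I wins if $f(x)$ is defined and is none of the
$g(y_i)$. This game is Borel, hence determined. A winning strategy for II
gives a, and one for I gives b.
\end{proof}

\begin{definition}
Let $\rho(x)=\{n:n+1\in\mathit{range}(x)\}$ be the set enumerated by
$x\in\Ba$. Let $R:P(\N)\to\N$ be a Borel partial map, surjective or not. Put
$\overline R=R\circ\rho$, and let $\overline R_N$ be its restriction to the
points where its value is at most $N$. We let $\F_R=\{f:f\leq\overline R\}$,
and $\B_R$ consists of the members of $\F_R$ with finite range.
\end{definition}

Suppose that $x\mapsto X(x)\subseteq\N$ is such that each set
$O_n=\{x:n\in X(x)\}$ is open. Then $X=\rho\circ\theta$ for a causal $\theta$.
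Indeed, at time $t=\langle n,s\rangle\geq s$, output $n+1$ if the first $s$
values of $x$ force $x\in O_n$, and output $0$ otherwise. This gives the
following.

\begin{fact}\label{f:glue}
Every $f\in\F_R$ is contained in $\overline R\circ\theta$ for a causal
$\theta$. The family $\F_R$ is closed under \emph{open gluing}: if the $U_i$
are disjoint open sets and $f_i\in\F_R$, then
$\bigcup_i f_i\rest U_i\in\F_R$. If $R$ is surjective then $\F_R$ contains the
constants.
\end{fact}

Note also that a function with finite range is $k$-covered by $\F_R$ if and
only if it is $k$-covered by $\B_R$.

\subsection{The transfer theorem}

We fix points $x_p\in\Ba$, uniformly $A$-recursive in $p$, such that
$\rho(x_p)=W^A_p$.

\begin{theorem}\label{thm:transfer}
Let $R,S$ be Borel partial maps $P(\N)\to\N$ with $S$ surjective.

\noindent{\bf 1.} The following are equivalent.
\begin{itemize}
\item[a.] $\F_R\preceq\F_S$.
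\item[b.] $K^A_S\leqct K^A_R$ on a cone.
\item[c.] On a cone, there is a total $A$-recursive $F$ such that
$K^A_R(x)\leq i$ implies $K^A_S(x)\leq F(i)$.
\end{itemize}
{\bf 2.} $\B_R\preceq\B_S$ if and only if $K^A_S\lesssim K^A_R$ on a cone.
\end{theorem}
\begin{proof}
1. Assume $\overline R\subseteq\bigcup_{i<k}\overline S\circ\theta_i$ and let
$A$ compute the $\theta_i$. For each $i$, the sets $\rho(\theta_i(x_p))$ are
uniformly $A$-r.e. Optimality of $(W^A_p)$ gives b. Clearly b implies c.

Suppose a fails. For each $j$, Lemma \ref{l:game} with $k=2^j$ gives a causal
map $\sigma_j$ as in its case b. Let $A$ compute all these maps. Apply
$\sigma_j$ to the $x_p$ with $|p|<j$, padded with the zero sequence, and let
$n_j$ be the value of $\overline R$ on the result. Then
\begin{equation}\label{eq:gap}
K^A_S(n_j)\geq j,\qquad K^A_R(n_j)\leq K^A(j)+O(1).
\end{equation}
Given a total $A$-recursive $F$, take $j=F(i)+1$. For large $i$ we get
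$K^A_R(n_j)\leq\log i+O(1)\leq i$ and $K^A_S(n_j)>F(i)$. So c fails.

2. Assume $\overline R_N\subseteq\bigcup_{i<k}\overline S\circ\theta_{N,i}$
for all $N$, and let $A$ compute all the $\theta_{N,i}$. An $S$-program for
$x$ can be built from $i$, an ordinary program for some $N\geq x$, and an
$R$-program for $x$. Thus $K^A_S\leqct K^A_R+2m^A$.

If $\B_R\not\preceq\B_S$, choose $N_j$ so that $\overline R_{N_j}$ is not
$2^j$-covered by $\F_S$. Argue as in 1, with an oracle which also computes
$j\mapsto N_j$. We obtain (\ref{eq:gap}) with $n_j\leq N_j$. Hence
$m^A(n_j)=O(\log j)$, and $K^A_S\lesssim K^A_R$ fails on a cone.
\end{proof}

\subsection{Tables and the two laws}

\begin{lemma}\label{l:tab}
The members of $\F_{\Tab(R)}$ are the open gluings of functions
$\tau\circ f$ with $f\in\B_R$ and $\tau:\N\to\N$. In particular,
$\B_{\Tab(R)}$ contains $\B_R$ and is closed under every map
$f\mapsto\tau\circ f$.
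\end{lemma}
\begin{proof}
Each $\tau\circ f$ is obtained with one fixed table, and Fact \ref{f:glue}
gives the gluings. Conversely, split $\Ba$ into open sets according to the
first table which is enumerated.
\end{proof}

\begin{lemma}\label{l:laws}
Let $R$ be a Borel representation.

\noindent{\bf 1.} If (S) holds on a cone, there is $d$ such that $\B_R$
$d$-covers $f+g$ for all $f,g\in\B_R$.

\noindent{\bf 2.} If (M) holds on a cone, there is $d$ such that $\B_R$
$d$-covers $\tau\circ f$ for all $f\in\B_R$ and all nondecreasing $\tau$.

\noindent{\bf 3.} Point 2 remains true if ``nondecreasing'' is deleted from
both (M) and the conclusion.
\end{lemma}
\begin{proof}
1. Apply Thm.\ref{thm:transfer}, c $\Rightarrow$ a, to the map
$X\oplus Y\mapsto R(X)+R(Y)$ and to $R$.

2. Every nondecreasing $\varphi$ is $A$-recursive on a cone. By (M) and
Thm.\ref{thm:transfer}, $\varphi\circ\overline R$ is covered by finitely many
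members of $\F_R$. Suppose that no $d$ works. We build a nondecreasing
$\varphi$ which contradicts this, starting with $\varphi(0)=0$.

At step $i$, let $\varphi$ be defined on $[0,a]$ and let $b=\varphi(a)$.
Choose a nondecreasing $\tau$ and $N>a$ such that $\tau\circ\overline R_N$ is
not $(i+a+b+2)$-covered. Set $\varphi(x)=\max(b,\tau(x))$ for $a<x\leq N$.
Then $\tau\circ\overline R_N$ is covered by $\varphi\circ\overline R$ together
with the $a+b+2$ constants $\tau(0),\dots,\tau(a),0,\dots,b$. So
$\varphi\circ\overline R$ is not $i$-covered.

3. Use the same construction with arbitrary maps $\tau$.
\end{proof}

\subsection{Representations attached to the jumps}\label{ss:jumps}

We use boldface Borel classes in $\Ba$. Every $\Sig\xi$ set is a countable
disjoint union of $\Del\xi$ sets. Consequently any countable family of
$\Sig\xi$ sets can be \emph{reduced}, i.e.\ shrunk to pairwise disjoint
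$\Sig\xi$ sets with the same union (cf.\ Kechris \cite[\S22]{Ke}).

\begin{definition}
Let $1\leq\xi<\omega_1$.

\noindent{\bf 1.} $\PR^\infty_\xi$ is the family of functions with $\Sig\xi$
fibres. The families $\Max^\infty_\xi$ and $\Min^\infty_\xi$ consist of the
partial functions $x\mapsto\card\{j:x\in G_j\}$ and
$x\mapsto\min\{j:x\in G_j\}$ respectively, where the $G_j$ are $\Sig\xi$.

\noindent{\bf 2.} $\Max_\xi$ (resp.\ $\Min_\xi$) is the family of total
functions $g$ with finite range such that all sets $\{x:g(x)\geq v\}$ (resp.\
$\{x:g(x)\leq v\}$) are $\Sig\xi$.
\end{definition}

Let $\alpha$ be countable and $\xi=1+\alpha$. Fix a copy of $\alpha$ along
which jumps are iterated, and a set $Z$ computing it. For $x\in\Ba$, let
$V(x)$ be the set with standard r.e.\ index $x(0)$ relative to
$(Z\oplus x)^{(\alpha)}$. We use the classical correspondence between jumps
and Borel classes (cf.\ \cite[\S3.2]{DDW}). Each set $\{x:j\in V(x)\}$ is
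$\Sig\xi$. Conversely, for any $\Sig\xi$ sets $G_j$ there is a continuous
$\theta$ such that $V(\theta(x))=\{j:x\in G_j\}$.

Define Borel representations $\One_\alpha$, $\Card_\alpha$, $\Least_\alpha$ as
follows. A name is the graph of some $x\in\Ba$. Its value is, respectively,
the unique element, the finite cardinal or the least element of $V(x)$, when
this exists.

\begin{proposition}\label{p:jumps}
{\bf 1.} For $A\geq_T Z$, these three representations have complexities
$K^{A^{(\alpha)}}$, $K^{A^{(\alpha)}}_{\max}$, $K^{A^{(\alpha)}}_{\min}$, up
to a constant.

\noindent{\bf 2.} Their families $\F$ are $\approx$-equivalent to
$\PR^\infty_\xi$, $\Max^\infty_\xi$, $\Min^\infty_\xi$.

\noindent{\bf 3.} Their families $\B$ are $\approx$-equivalent to the finite
range part of $\PR^\infty_\xi$, to $\Max_\xi$ and to $\Min_\xi$.
\end{proposition}
\begin{proof}
1. If $W^A_p$ is the graph of $x$, then $V(x)$ is $A^{(\alpha)}$-r.e.\
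uniformly in $p$. Conversely, the sets $W^{A^{(\alpha)}}_p$ are uniformly of
the form $V(x)$, where $x$ is an index followed by $\chi_A$.

2. The point $x$ depends continuously on an enumeration of its graph. So the
condition $j\in V(x)$ is the trace of a $\Sig\xi$ set on the set of such
enumerations. This gives one inequality, after reducing these sets in the case
of $\One_\alpha$. The maps $\theta$ above give the other.

3. Truncate the values at $N$, giving the value $N$ to an infinite cardinal
and to the minimum of the empty set. Conversely, $g(x)$ equals both
$\card\{j:g(x)>j\}$ and $\min\{j:g(x)\leq j\}$.
\end{proof}

\section{Wadge algebras and the degree of a representation}\label{s:alg}

\subsection{Gluing}

We need two classical results. Write $X\leq_W Y$ if $X$ is a continuous
preimage of $Y$, and write $\neg X$ for $\Ba\setminus X$.

\begin{fact}[cf.\ \cite{Ke}, 21.14, 21.15, 22.18]\label{f:classical}
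{\bf 1.} (Wadge, Martin) For Borel $X,Y$, either $X\leq_WY$ or
$\neg Y\leq_WX$. Wadge reducibility on Borel sets, taken up to complementation,
is well-founded.

\noindent{\bf 2.} (Kuratowski) Every $\Sig\eta$ set carries a complete
separable metric whose topology refines the usual one and consists of
$\Sig\eta$ subsets of $\Ba$.
\end{fact}

\begin{definition}
For a family $\Lambda$ of subsets of $\Ba$, let $\Sigma_\xi\Lambda$ consist of
the sets $\bigcup_i(S_i\cap D_i)$, where the $S_i$ are pairwise disjoint
$\Del\xi$ sets and $D_i\in\Lambda$. If the $S_i$ cover $\Ba$, such a set is a
\emph{$\xi$-gluing}. We say that $\Lambda$ is \emph{$\xi$-closed} if it
contains its $\xi$-gluings.
\end{definition}

Wadge algebras are $1$-closed by definition. The class $\Del\xi$ is the least
$\xi$-closed Wadge algebra.

\begin{lemma}\label{l:alg}
Let $\Lambda,\Lambda'$ be Wadge algebras.

\noindent{\bf 1.} If $X\notin\Lambda$ is Borel then $D\leq_WX$ for all
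$D\in\Lambda$. Wadge algebras are well-ordered by inclusion, and each is
contained in some $\Del\eta$.

\noindent{\bf 2.} If $\Lambda$ is $\xi$-closed and
$X,\neg X\in\Sigma_\xi\Lambda$, then $X\in\Lambda$.

\noindent{\bf 3.} If $\Lambda$ is $\xi$-closed and
$\Lambda\subsetneq\Lambda'$, then $\Sigma_\xi\Lambda\subseteq\Lambda'$.
\end{lemma}
\begin{proof}
1. Since $X\leq_W\neg D$ is impossible, we have $D\leq_WX$. Linearity and the
bound on the Borel rank follow. A strictly descending sequence of algebras
would yield a strictly descending sequence of Wadge degrees.

2. The $\Del\xi$ pieces used for $X$ and for $\neg X$ together cover $\Ba$. On
each of them $X$ agrees with a member of $\Lambda$. Make the pieces disjoint.

3. Take $Y\in\Lambda'\setminus\Lambda$. If some $X\in\Sigma_\xi\Lambda$ were
outside $\Lambda'$, then $Y,\neg Y\leq_WX$ by 1. Both would be in
$\Sigma_\xi\Lambda$, contrary to 2.
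\end{proof}

\subsection{The level of an algebra}

The \emph{level} of a Wadge algebra $\Lambda$ is the least $\xi\geq1$ such
that $\Sigma_\xi\Lambda\not\subseteq\Lambda$. It exists because
$\Sig\xi\subseteq\Sigma_\xi\Lambda$. The level of $\Del\xi$ is $\xi$. This
notion and the next lemma adapt to algebras the theory of levels of Wadge
classes (Louveau, 1983 \cite{Lo}; cf.\ \cite{CMM}).

\begin{lemma}\label{l:level}
If $\Lambda$ has level $\xi$ then it is $\xi$-closed. Moreover, either
$\Lambda=\Del\xi$ or $\Sig\xi\subseteq\Lambda$.
\end{lemma}
\begin{proof}
The second assertion follows from the first and from Lemma \ref{l:alg},
point 3, applied to $\Del\xi$. For the first we may assume $\xi>1$. Then
$\Sig\eta\subseteq\Sigma_\eta\Lambda\subseteq\Lambda$ for $1\leq\eta<\xi$.

Let $X$ be a $\xi$-gluing and suppose $X\notin\Lambda$. By decomposing the
pieces, we cover $\Ba$ with sets $P_j\in\Pii{\eta_j}$, where $j\in\N$ and
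$\eta_j<\xi$, such that $X\cap P_j\in\Lambda$. Call a set $Y\in\Lambda$
\emph{large} if $X\cap Y\notin\Lambda$. Thus $\Ba$ is large and large sets are
nonempty. A large set $Y$ has two further properties.
\begin{itemize}
\item $Y\setminus P_j$ is large for every $j$.
\item If $Y\subseteq\bigcup_iU_i$, where all $U_i$ are $\Sig\eta$ and
$\eta<\xi$, then some $Y\cap U_i$ is large. Otherwise, refining the $U_i$ into
disjoint $\Del\eta$ sets would show that
$X\cap Y\in\Sigma_\eta\Lambda\subseteq\Lambda$.
\end{itemize}
Let $d_j$ be a metric on $\neg P_j$ given by Fact \ref{f:classical}. The two
properties yield large sets $Y_0\supseteq Y_1\supseteq\cdots$ such that, for
all $j\leq n$, the set $Y_n$ misses $P_j$ and has $d_j$-diameter at most
$2^{-n}$. Pick $y_n\in Y_n$. For each $j$, this sequence converges for $d_j$,
hence in $\Ba$, to a point outside $P_j$. Its limit in $\Ba$ lies in no $P_j$,
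which is absurd.
\end{proof}

\subsection{The family of functions attached to an algebra}

\begin{definition}
Let $\Lambda$ have level $\xi$. A \emph{$\Lambda$-function} is a total
function with finite range and with fibres in $\Lambda$. The family
$\LL_\Lambda$ consists of the functions $\bigcup_ih_i\rest S_i$, where the
$S_i$ are pairwise disjoint $\Del\xi$ sets and the $h_i$ are
$\Lambda$-functions with a common bound.
\end{definition}

For instance, $\LL_{\Del\xi}$ is the finite range part of $\PR^\infty_\xi$.

\begin{fact}\label{f:L}
{\bf 1.} Members of $\LL_\Lambda$ have $\Sig\xi$ domains. The family is closed
under continuous precomposition, restriction to $\Sig\xi$ sets, and countable
unions with disjoint domains and a common bound. If it contains
$f_1,\dots,f_n$, it contains every $\tau(f_1,\dots,f_n)$, defined on the
intersection of the domains.

\noindent{\bf 2.} Its total members are the $\Lambda$-functions.

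\noindent{\bf 3.} If $\Lambda\subsetneq\Lambda'$, every member of
$\LL_\Lambda$ extends to a $\Lambda'$-function. In particular
$\LL_\Lambda\preceq\LL_{\Lambda'}$.
\end{fact}

Point 1 is immediate and point 2 follows from Lemma \ref{l:level}. Point 3
holds because the fibres lie in $\Sigma_\xi\Lambda\subseteq\Lambda'$. The next
lemma is a topological form of Beigel's nonspeedup theorem (cf.\ \cite{BGGO}).

\begin{lemma}\label{l:nonspeedup}
Let $Y\notin\Lambda$ be Borel. Then $\LL_\Lambda$ does not $k$-cover the
function
$$(x_0,\dots,x_{k-1})\mapsto\sum_{i<k}2^i\chi_Y(x_i).$$
Hence, if $\Lambda\subsetneq\Lambda'$, the family of $\Lambda'$-functions is
not $\preceq\LL_\Lambda$.
\end{lemma}
\begin{proof}
Let $f_0,\dots,f_{k-1}\in\LL_\Lambda$, and let $g_i$ be the $i$-th binary
digit of $f_i$. By Fact \ref{f:L}, $\chi_Y\not\leq g_i$. Lemma \ref{l:game}
gives causal maps $\sigma_i:\Ba^k\to\Ba$ such that $\chi_Y(\sigma_i(x))$ is
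never equal to $g_i(x)$. At a fixed point of $(\sigma_0,\dots,\sigma_{k-1})$,
no $f_i$ agrees with the displayed function.
\end{proof}

\subsection{The degree}

\begin{definition}
The degree $\Lambda(R)$ of a Borel representation is the least Wadge algebra
$\Lambda$ such that $\B_R\preceq\LL_\Lambda$.
\end{definition}

It exists since all fibres of $\overline R$ lie in a single class $\Del\eta$.

\begin{proposition}\label{p:degree}
{\bf 1.} $\Lambda(\Tab(R))=\Lambda(R)$.

\noindent{\bf 2.} Every Wadge algebra is the degree of a Borel representation.
\end{proposition}
\begin{proof}
1. By Lemma \ref{l:tab}, $\B_R\subseteq\B_{\Tab(R)}$. Suppose $\LL_\Lambda$
$k$-covers every member of $\B_R$. By Fact \ref{f:L} it $k$-covers every
$\tau\circ f$ with $f\in\B_R$. It also $k$-covers every open gluing of such
functions which is bounded by some $N$: truncate the covering functions at $N$
and glue them.

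2. Let $\Lambda$ have level $\xi$. Take $X=\bigcup_i(S_i\cap D_i)$ in
$\Sigma_\xi\Lambda\setminus\Lambda$ and put $S=\bigcup_iS_i$. Then
$X\subseteq S$ and $\chi_X\rest S\in\LL_\Lambda$. By Lemma \ref{l:alg},
$\neg X\not\leq_WX$.

A name for $R$ is the graph of a point coding an integer $n$ and points
$a_i,b_i\in\Ba$ for $i<n$, such that exactly one of $a_i,b_i$ lies in $X$ for
each $i$. Its value is $\sum_{i<n}2^i\chi_X(a_i)$. Every member of $\Lambda$
and its complement reduce to $X$. So $\B_R$ contains all $\Lambda$-functions,
and $\Lambda\subseteq\Lambda(R)$ by Lemma \ref{l:nonspeedup}.

For the converse, split $\Ba$ into open sets according to the first value
announced for $n$, and work on one of them. On the Borel set of enumerations
of names, $a_i$ is a continuous function of the enumeration. We claim that
$\chi_X\circ a_i\leq\chi_X$. Otherwise Lemma \ref{l:game} gives a map $\sigma$
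such that $a_i\circ\sigma$ is total, continuous, and reduces $\neg X$ to $X$.
The same holds for $b_i$.

We may therefore replace $a_i,b_i$ by total continuous maps without changing
their membership in $X$ on enumerations of names. On such an enumeration at
least one of them lies in $S$, and the $i$-th digit of the value is
$\chi_X(a_i)=1-\chi_X(b_i)$. Reducing $a_i^{-1}(S)$ and $b_i^{-1}(S)$, we
extend this digit to a member of $\LL_\Lambda$. Now combine the digits,
truncate at $N$, and glue over $n$. This extends $\overline R_N$ to a member
of $\LL_\Lambda$, so $\B_R\preceq\LL_\Lambda$.
\end{proof}

\section{Functions which need long lists}\label{s:cascade}

Throughout this section, $\Gamma$ is a Wadge algebra of level $\xi$, and
$\Gamma^\#$ is the Boolean algebra generated by $\Sigma_\xi\Gamma$. We show
that any given $\Gamma^\#$-measurable function with finite range can be read
from one value of $f$, provided $f$ has finite range and is hard enough to
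cover by $\LL_\Gamma$. The bounds do not depend on the size of the range
of $f$.

\subsection{Cascades}

\begin{definition}
A \emph{cascade} is a sequence $w_0,\dots,w_k$ in $\LL_\Gamma$ such that
$$\Ba=\dom(w_0)\supseteq\dom(w_1)\supseteq\dots\supseteq\dom(w_k).$$
Its \emph{counter} $c(x)$ is the largest $j$ such that $x\in\dom(w_j)$. Its
\emph{output} is $h(x)=w_{c(x)}(x)$.
\end{definition}

\begin{lemma}\label{l:output}
Every total function $h$ with finite range and fibres in $\Gamma^\#$ is the
output of a cascade.
\end{lemma}
\begin{proof}
Write $h=\tau(\chi_{X_1},\dots,\chi_{X_k})$ with $X_i\in\Sigma_\xi\Gamma$.
Choose $\Sig\xi$ sets $S_i\supseteq X_i$ such that
$\chi_{X_i}\rest S_i\in\LL_\Gamma$. For each $j\leq k$, reduce the sets
$\bigcap_{i\in I}S_i$ with $|I|=j$. On the piece indexed by $I$, define $w_j$
by the formula for $h$, with $\chi_{X_i}$ replaced by $0$ for $i\notin I$.
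This is a cascade. Its counter is the number of sets $S_i$ containing $x$, so
its output is $h$.
\end{proof}

\subsection{The case $\Gamma\neq\Del\xi$}

\begin{lemma}[The cascade lemma]\label{l:cascade}
Suppose $\Sig\xi\subseteq\Gamma$. Let $w_0,\dots,w_k$ be a cascade with values
below $q$, counter $c$ and output $h$. Let $f$ have finite range and suppose
that $\LL_\Gamma$ does not $(k+1)^2q$-cover $f$. Then there are a
nondecreasing $\tau$ and a permutation $\pi$ of $\{0,\dots,k\}$ such that
$$q\cdot(\pi\circ c)+h\ \leq\ \tau\circ f.$$
\end{lemma}
\begin{proof}
Put $r=(k+1)q$ and let $V$ be the range of $f$. Since $\LL_\Gamma$ contains
the constants, $|V|>r$. A \emph{row} is an $r$-element subset of $V$. The
letter $u$ ranges over the sequences $(V_0,\dots,V_k)$ of $k+1$ rows.

\emph{A. Candidate codings.} For each $u$, choose $q$ elements
$$\iota_u(j,0)<\dots<\iota_u(j,q-1)$$
in each $V_j$ so that the $k+1$ intervals $[\iota_u(j,0),\iota_u(j,q-1)]$ are
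pairwise disjoint. To do so, scan $V$ upwards until some row has supplied $q$
elements. Select these, retire that row, discard everything scanned, and
repeat. In each round a remaining row loses at most $q$ elements, so all rows
are served.

It suffices to find $u$ such that $\iota_u(c,h)\leq f$. Indeed, let $\pi(j)$
be the rank of the $j$-th interval. Then a nondecreasing $\tau$ sends each
$\iota_u(j,v)$ to $q\pi(j)+v$.

\emph{B. If all candidates fail, they exclude values.} Suppose there is no
such $u$. Lemma \ref{l:game} gives continuous maps $\sigma_u$ such that, with
$c_u=c\circ\sigma_u$,
\begin{equation}\label{eq:avoid}
f(y)\neq\iota_u\big(c_u(y),h(\sigma_u(y))\big)
\qquad\mbox{for all }y\in\dom(f).
\end{equation}
For a sequence $s$ of $j\leq k+1$ rows, put
$$T_s=\{y:c_u(y)\geq j\mbox{ for all $u$ extending }s\}.$$
This is a finite intersection of $\Sig\xi$ sets. It is $\Ba$ when $j=0$, and
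it is empty when $j=k+1$. For $j\leq k$ and $y\in T_s$, put
$$E_s(y)=V\setminus\{\iota_u(j,w_j(\sigma_u(y))):
u\mbox{ extends }s\mbox{ and }c_u(y)=j\}.$$
By (\ref{eq:avoid}), $f(y)\in E_s(y)$ whenever $f(y)$ is defined. Since
$\Sig\xi\subseteq\Gamma$, the $c_u$ are $\Gamma$-functions. So, by Fact
\ref{f:L}, the map sending $y\in T_s$ to the $i$-th element of $E_s(y)$, or to
$0$ if there is none, belongs to $\LL_\Gamma$.

Let $W$ be a row and $y\in T_s\setminus T_{sW}$. Some $u$ extending $sW$ has
$c_u(y)=j$, so some element of $W$ is missing from $E_s(y)$. Therefore
\begin{equation}\label{eq:small}
y\in T_s\setminus\bigcup_WT_{sW}\quad\Longrightarrow\quad|E_s(y)|<r.
\end{equation}

\emph{C. A short list.} Define $\Sig\xi$ sets $T'_s\subseteq T_s$ by recursion
on the length of $s$. Start with $\Ba$ for the empty sequence. Let
$(T'_{sW})_W$ be a reduction of $(T'_s\cap T_{sW})_W$. For each length $j$,
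the sets $T'_s$ are pairwise disjoint. So, for $j\leq k$ and $1\leq i\leq r$,
there is a function $f_{j,i}\in\LL_\Gamma$ which gives the $i$-th element of
$E_s(y)$ on every $T'_s$ with $|s|=j$.

Given $y\in\dom(f)$, take the longest $s$ with $y\in T'_s$. Then $|s|\leq k$
and $y$ lies in no $T_{sW}$. By (\ref{eq:small}), $f(y)=f_{|s|,i}(y)$ for some
$i$. Thus $(k+1)r$ members of $\LL_\Gamma$ cover $f$, a contradiction.
\end{proof}

\subsection{The case $\Gamma=\Del\xi$}

Here the counter need not be a $\Gamma$-function, and the direction in which
values move becomes relevant. The next lemma uses the decomposition of a
sequence without long decreasing subsequences into few nondecreasing ones, as
in the Erd\H{o}s--Szekeres theorem.

\begin{lemma}\label{l:monotone}
Let $k\geq1$, let $c\in\Max_\xi$ take its values in $[0,k]$, and let $f$ have
finite range.

\noindent{\bf 1.} If $\Max_\xi$ does not $k$-cover $f$, then
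$k-c\leq\tau\circ f$ for some nondecreasing $\tau$.

\noindent{\bf 2.} If $\Min_\xi$ does not $k$-cover $f$, then
$c\leq\tau\circ f$ for some nondecreasing $\tau$.
\end{lemma}
\begin{proof}
1. Let $V$ be the range of $f$, and let $u$ range over the sequences
$u(0)>\dots>u(k)$ in $V$. It suffices to find $u$ with $u\circ c\leq f$.
Suppose there is none. Lemma \ref{l:game} gives functions
$c_u=c\circ\sigma_u\in\Max_\xi$ such that $f(y)\neq u(c_u(y))$ on $\dom(f)$.

For a strictly decreasing sequence $s$ in $V$ of length at most $k+1$, put
$$T_s=\{y:c_u(y)\geq|s|\mbox{ for all $u$ extending }s\}.$$
This set is $\Sig\xi$. It is $\Ba$ if $s$ is empty or has no extension, and it
is empty if $|s|=k+1$. For $1\leq j\leq k$, let $g_j(y)$ be the largest last
entry of a sequence $s$ of length $j$ with $y\in T_s$, or $\min V$ if there is
none. Then $g_j\in\Max_\xi$.

Let $a=f(y)$. Take a longest $s$ with $y\in T_s$ and all entries above $a$,
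and let $j=|s|\leq k$. Every $u$ extending $sa$ has $c_u(y)\geq j$. It also has
$c_u(y)\neq j$, because $u(j)=a$. Thus $y\in T_{sa}$, and so $j+1\leq k$. The
maximality of $s$ gives $g_{j+1}(y)=a$. Hence $g_1,\dots,g_k$ cover $f$, a
contradiction.

2. Reverse the order of $V$ in this argument.
\end{proof}

Point 1 of the next lemma is a version of the fact, proved in \cite{FG2}, that
$K_{\max}$ and $K_{\min}$ cannot both be much smaller than $K$.

\begin{lemma}\label{l:cross}
{\bf 1.} If $\G\preceq\Max_\xi$ and $\G\preceq\Min_\xi$, then
$\G\preceq\LL_{\Del\xi}$.

\noindent{\bf 2.} $\Max_\xi$ and $\Min_\xi$ are $\preceq$-incomparable. Both
lie strictly above $\LL_{\Del\xi}$ and strictly below $\LL_\Lambda$ for every
Wadge algebra $\Lambda\supsetneq\Del\xi$.
\end{lemma}
\begin{proof}
1. Let $g\in\Max_\xi$ and $g'\in\Min_\xi$. Reduce the $\Sig\xi$ sets
$\{x:g'(x)\leq v\leq g(x)\}$ and assign the value $v$ on the $v$-th piece.
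This gives a member of $\LL_{\Del\xi}$ which contains $g\cap g'$. Apply this
to all pairs taken from the two coverings.

2. A member of $\LL_{\Del\xi}$ extends to a member of $\Max_\xi$ by the value
$0$, and to a member of $\Min_\xi$ by a large constant. If
$\Lambda\supsetneq\Del\xi$, both families consist of $\Lambda$-functions, by
Lemma \ref{l:alg}. Lemma \ref{l:nonspeedup} with
$Y\in\Sig\xi\setminus\Del\xi$ shows that $\Max_\xi\not\preceq\LL_{\Del\xi}$.
Using $\neg Y$ gives the same for $\Min_\xi$. Incomparability now follows from
1, and it forces all four inequalities to be strict.
\end{proof}

\section{Characterization of the families $\B_R$}\label{s:char}

\subsection{The main step}

\begin{theorem}\label{thm:bounded}
Let $R$ be a Borel representation of degree $\Lambda$, and let $d\geq1$.

\noindent{\bf 1.} Suppose $\B_R$ $d$-covers $\tau\circ f$ for all $f\in\B_R$
and all $\tau:\N\to\N$. Then $\B_R\approx\LL_\Lambda$.

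\noindent{\bf 2.} Suppose $\B_R$ $d$-covers $\tau\circ f$ and $f+g$ for all
$f,g\in\B_R$ and all nondecreasing $\tau$. Then $\B_R\approx\LL_\Lambda$, or
$\B_R\approx\Max_\xi$ or $\B_R\approx\Min_\xi$ for some $\xi$.
\end{theorem}
\begin{proof}
We treat both points together. In point 2 we assume that $\B_R$ is equivalent
to no $\Max_\xi$ and to no $\Min_\xi$. We have to prove
$\LL_\Lambda\preceq\B_R$. Below, ``covered'' means covered by $\B_R$.

\medskip\noindent
\emph{Step A. Let $\Gamma\subsetneq\Lambda$ be a Wadge algebra. Every total
$h$ with finite range and fibres in $\Gamma^\#$ is $d^4$-covered.}

Let $\xi$ be the level of $\Gamma$. By the definition of the degree,
$\B_R\not\preceq\LL_\Gamma$. Under hypothesis 2 it suffices to write $h$ plus
a constant as a sum of two $d$-covered functions. Indeed, such a sum is
$d^3$-covered, and truncated subtraction of a constant is nondecreasing.

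\emph{Case $\Gamma\neq\Del\xi$.} Then $\Sig\xi\subseteq\Gamma$ by Lemma
\ref{l:level}. By Lemma \ref{l:output}, $h$ is the output of a cascade
$w_0,\dots,w_k$, with counter $c$ and values below some $q$. Lemma
\ref{l:cascade} applies to some $f\in\B_R$ and gives
$q\pi(c)+h\leq\tau\circ f$ with $\tau$ nondecreasing. Under hypothesis 1,
reducing $\tau$ modulo $q$ shows that $h$ is $d$-covered.

Under hypothesis 2, the function $q\pi(c)+h$ is $d$-covered. The function
$q(k-\pi(c))$ is a $\Gamma$-function, hence the output of a cascade with a
single term. By Lemma \ref{l:cascade} it is also $d$-covered. The sum of these
two functions is $h+qk$.

\emph{Case $\Gamma=\Del\xi$.} Now $h$ is determined by membership in finitely
many $\Sig\xi$ sets $S_i$. So it is a function of
$c=\sum_i2^i\chi_{S_i}\in\Max_\xi$. Let $k\geq1$ bound $c$. By Lemma
\ref{l:cross}, $\B_R$ is not below both $\Max_\xi$ and $\Min_\xi$. By Lemma
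\ref{l:monotone}, one of $c$ and $k-c$ is $\leq\tau\circ f$ for some
$f\in\B_R$ and some $\tau$. Under hypothesis 1 it follows that $h$ is
$d$-covered.

Under hypothesis 2, Lemma \ref{l:monotone} gives two implications:
\begin{itemize}
\item if $\B_R\not\preceq\Min_\xi$, every member of $\Max_\xi$ is $d$-covered;
\item if $\B_R\not\preceq\Max_\xi$, every member of $\Min_\xi$ is $d$-covered.
\end{itemize}
If $\B_R$ were below exactly one of the two families, it would thus be
equivalent to that family, which we have excluded. So both conclusions hold.
Let $M$ bound $h$. Then $h+Mc$ is a nondecreasing function of $c$, so it
belongs to $\Max_\xi$. Also $M(k-c)\in\Min_\xi$. Their sum is $h+Mk$.

\medskip\noindent
\emph{Step B. Every $\Lambda$-function is $d^4$-covered.}

Let $\mathcal A$ be the union of $\{\emptyset,\Ba\}$ and of all $\Gamma^\#$
with $\Gamma\subsetneq\Lambda$. By Lemma \ref{l:alg}, point 3, this union is
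increasing and contained in $\Lambda$. So $\mathcal A$ is a Boolean algebra
closed under continuous preimages. Its $1$-gluings form a Wadge algebra
contained in $\Lambda$. That algebra cannot be any $\Gamma\subsetneq\Lambda$,
since $\Gamma^\#\not\subseteq\Gamma$. Hence it is $\Lambda$.

Given a $\Lambda$-function $h$, take a common clopen partition for its finitely
many fibres. On each piece, $h$ agrees with a constant or with a function
treated in Step A. We conclude by open gluing.

\medskip\noindent
\emph{Step C. Every $f\in\LL_\Lambda$ is $d^4$-covered.}

Put $k=d^4$ and suppose $f$ is not $k$-covered. Lemma \ref{l:game} gives a
causal $\sigma$ such that $h=f\circ\sigma$ is total on $\Ba^k$ and
$h(y_1,\dots,y_k)$ is none of the $\overline R(y_i)$. By Fact \ref{f:L}, $h$
is a $\Lambda$-function. By Step B and Fact \ref{f:glue},
$h\subseteq\bigcup_{i=1}^k\overline R\circ\theta_i$ for some causal
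$\theta_i$. At a fixed point $y$ of $(\theta_1,\dots,\theta_k)$ we get
$h(y)=\overline R(y_i)$ for some $i$, a contradiction.
\end{proof}

\subsection{The well-ordering theorem}

\begin{proof}[Proof of Thm.\ref{thm:A}]
The degree map is onto by Prop.\ref{p:degree}. By Lemma \ref{l:tab},
$\Tab(R)$ satisfies hypothesis 1 of Thm.\ref{thm:bounded} with $d=1$. Its
degree is $\Lambda(R)$, so
\begin{equation}\label{eq:tab}
\B_{\Tab(R)}\approx\LL_{\Lambda(R)}.
\end{equation}

1. If $\Lambda(R)\subseteq\Lambda(S)$, then
$\B_{\Tab(R)}\preceq\B_{\Tab(S)}$ by (\ref{eq:tab}) and Fact \ref{f:L}. Open
gluing and Lemma \ref{l:tab} give $\F_{\Tab(R)}\preceq\F_{\Tab(S)}$. Apply
Thm.\ref{thm:transfer}.

2. Let $T=\Tab(R)$. By (\ref{eq:tab}) and Fact \ref{f:L}, there is $k$ such
that every member of $\B_T$ is covered by $k$ $\Lambda(S)$-functions. Given
$n$, put $N=k2^n$ and let $g_1,\dots,g_k$ be such a covering of
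$\overline T_N$. Let $e_n(y_1,\dots,y_{2^n})$ be the least integer different
from all the $g_i(y_l)$. It is at most $N$, so it is none of the
$\overline T(y_l)$.

Each $e_n$ is a $\Lambda(S)$-function. By (\ref{eq:tab}) it is $k'$-covered by
$\F_{\Tab(S)}$, with $k'$ independent of $n$. Let $A$ compute the continuous
maps in all these coverings. Evaluate $e_n$ at the points $x_p$ with $|p|<n$,
padded with the zero sequence. The result $x$ satisfies $x\leq k2^n$,
$K^A_T(x)\geq n$ and $K^A_{\Tab(S)}(x)\leq K^A(n)+O(1)$.

The last assertion of the theorem follows from 1, 2 and Lemma \ref{l:alg}.
\end{proof}

\begin{corollary}\label{cor:pairs}
Let $R$ be any Borel representation, let $T=\Tab(R)$, and let
$\varphi:\N^2\to\N$ be total recursive. On a cone,
$$K^A_T(\varphi(x,y))\leq 2K^A_T(x)+K^A_T(y)+O(1).$$
\end{corollary}
\begin{proof}
Let $P(X\oplus Y)=\varphi(T(X),T(Y))$. Members of $\F_P$ are open gluings of
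functions $\varphi(f,g)$ with $f,g\in\B_T$. By (\ref{eq:tab}) and Fact
\ref{f:L}, $\F_P\preceq\F_T$. So $K^A_T\leqct K^A_P$ on a cone. The stated
bound holds for $K^A_P$ by coding two programs into one.
\end{proof}

\subsection{The hierarchy theorem}

\begin{proof}[Proof of Thm.\ref{thm:B}]
Assume (M) and (S). By Lemma \ref{l:laws} and Thm.\ref{thm:bounded}, $\B_R$ is
equivalent to $\LL_{\Lambda(R)}$, to some $\Max_{1+\alpha}$ or to some
$\Min_{1+\alpha}$. By (\ref{eq:tab}) and Prop.\ref{p:jumps}, these are
equivalent to the families $\B$ of $\Tab(R)$, $\Card_\alpha$ and
$\Least_\alpha$. Point 2 of Thm.\ref{thm:transfer} turns the three
possibilities into cases i, ii and iii.

The families $\LL_\Lambda$ form a strictly increasing well-ordered chain, by
Fact \ref{f:L} and Lemma \ref{l:nonspeedup}. Lemma \ref{l:cross} places the
incomparable pair $\Max_\xi,\Min_\xi$ strictly between $\LL_{\Del\xi}$ and its
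successor in that chain. This shows that the cases are exclusive, and it
proves point 2.

For point 3, use point 3 of Lemma \ref{l:laws} and point 1 of
Thm.\ref{thm:bounded}.
\end{proof}

\begin{remark}[Examples of degrees]\label{rk:examples}
By \cite{FG}, Thm.\ref{thm:transfer} and Prop.\ref{p:jumps}, the degrees of
$\mathit{Church}$, $\Delta\card$ and $\Delta\mathit{index}$ are $\Del1$,
$\Del2$ and $\Del3$. By Lemma \ref{l:cross}, those of $\card$ and
$\mathit{index}$ are the successors of $\Del1$ and $\Del2$.

There are uncountably many degrees below $\Del2$. Indeed, the algebra
generated by countably many $\Del2$ sets consists of preimages of one $\Del2$
set, namely the disjoint sum of their Boolean combinations on finite powers of
$\Ba$. Since Hausdorff's difference hierarchy is proper, $\Del2$ has no
complete set, so it is not generated in this way.
\end{remark}

\begin{remark}[On the hypotheses]\label{rk:sharp}
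{\bf 1.} \emph{The cone.} Let $U^B$ be an optimal machine with oracle $B$, and
put $R(\{p\})=U^B(p)$. This representation is Borel and
$K^\emptyset_R\eqct K^B$. So every $K^B$ occurs at the empty oracle.

\noindent{\bf 2.} \emph{Tables or laws.} For $I\subseteq\N$, let $R_I$ be the
disjoint sum of $\One_0$ and of $\One_1$ restricted to values in $I$. Its
complexity is $K^{A'}$ on $I$ and $K^A$ elsewhere. Let $I$ be infinite and
$A$-recursive. Among its first $2^j$ elements, take the first $x$ with
$K^A(x)\geq j$. Both $K^{A'}(x)$ and $m^A(x)$ are $O(\log j)$. Pairwise
disjoint infinite sets $I$ thus give an infinite antichain for $\lesssim$ on a
cone.

\noindent{\bf 3.} \emph{The error term.} We always have
$K^A_{\Tab(R)}\geqct m^A$, since the table can be computed from the program.
On the other hand, if $x$ is least with $m^A(x)=j$, then
$K^{A'}(x)\leq\log j+O(1)$. So for $R=\One_1$ the error in case i is not
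$o(m^A)$. Moreover, $\One_1$ and $\Tab(\One_2)$ both satisfy (M) and (S) on a
cone, the latter by Cor.\ref{cor:pairs}. Yet neither complexity is $\leqct$
the other on a cone. One direction has just been refuted, and the other fails
because $\Del2\subsetneq\Del3$.
\end{remark}

\section{Representations with indexed sums}\label{s:sums}

In this section, $R$ is a Borel representation which has indexed sums on a
cone.

\subsection{Sums and unbounded search}

\begin{lemma}\label{l:sum}
If $n,f_0,f_1,\dots$ belong to $\F_R$, then so does
$x\mapsto\sum_{i<n(x)}f_i(x)$.
\end{lemma}
\begin{proof}
Let $S$ map a code for a sequence of sets $(X,X_0,X_1,\dots)$ to
$\sum_{i<R(X)}R(X_i)$. It suffices to show $\overline S\leq\overline R$.
Otherwise take $\sigma$ from Lemma \ref{l:game}, and an oracle $A$ in the cone
which computes it. Apply the hypothesis to the sets coded by
$\rho(\sigma(x_p))$. We get a uniformly $A$-r.e.\ family $(V'_p)$ such that
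$R(V'_p)$ is always defined and never equal to $R(W^A_p)$. By the recursion
theorem, $V'_p=W^A_p$ for some $p$, a contradiction.
\end{proof}

In particular, $\F_R$ is closed under addition. It contains each threshold
function $t_j$, which equals $1$ where $\overline R>j$ and $0$ where
$\overline R\leq j$. The self-reference in the next proof follows Westrick,
2020 \cite{We}.

\begin{lemma}\label{l:search}
Let $b_0,b_1,\dots\in\F_R$ be total and $\{0,1\}$-valued. Then
$x\mapsto\min\{i:b_i(x)=0\}$ belongs to $\F_R$.
\end{lemma}
\begin{proof}
Consider the function of $(x,y)$ which equals $0$ if $b_i(x)=0$ and
$1+\overline R(y)$ otherwise. It is a sum indexed by $b_i(x)$, so it is
contained in $\overline R\circ\theta_i$ for a causal $\theta_i$. The equations
$y_i=\theta_i(x,y_{i+1})$, for $i\in\N$, determine all the $y_i(t)$ by
recursion on $t$, continuously in $x$. If $n$ is least with $b_n(x)=0$, then
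$\overline R(y_n)=0$, $\overline R(y_{n-1})=1$, and so on. Hence
$\overline R(y_0)=n$.
\end{proof}

\subsection{Characterization of the families $\F_R$}

\begin{proof}[Proof of Thm.\ref{thm:C}]
Let $(\Sigma_\eta)$ be the statement that every $t_j$ extends to the
characteristic function of a $\Sig\eta$ set. Define $(\Pi_\eta)$ likewise.

Suppose $\chi_P\notin\F_R$ for some $P\in\Pii\eta$. For each $j$, Lemma
\ref{l:game} gives $\sigma$ such that $\chi_P\circ\sigma$ never agrees with
$t_j$. The sets $\sigma^{-1}(\neg P)$ then witness $(\Sigma_\eta)$. Therefore,
if $(\Sigma_\eta)$ fails, $\F_R$ contains the characteristic functions of all
$\Pii\eta$ sets. Dually, if $(\Pi_\eta)$ fails, it contains those of all
$\Sig\eta$ sets.

Since $R$ is Borel, there is a least $\xi=1+\alpha$ for which $(\Sigma_\xi)$
or $(\Pi_\xi)$ holds.

\emph{Case 1: only $(\Sigma_\xi)$ holds.} The witnessing sets $G_j$ give
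$\overline R(x)=\card\{j:x\in G_j\}$ on the domain of $\overline R$.
Conversely, given any $\Sig\xi$ sets, let $b_i(x)=1$ if $x$ lies in more than
$i$ of them, and $b_i(x)=0$ otherwise. Since $(\Pi_\xi)$ fails,
$b_i\in\F_R$. By Lemma \ref{l:search}, $\Max^\infty_\xi\subseteq\F_R$. So
$\F_R\approx\Max^\infty_\xi$.

\emph{Case 2: only $(\Pi_\xi)$ holds.} The complements $H_j$ of the witnessing
sets give $\overline R(x)=\min\{j:x\in H_j\}$ on the domain of $\overline R$.
Since $(\Sigma_\xi)$ fails, Lemma \ref{l:search} gives
$\Min^\infty_\xi\subseteq\F_R$. So $\F_R\approx\Min^\infty_\xi$.

\emph{Case 3: both hold.} Put $G_{-1}=\Ba$. Reducing the sets
$G_{j-1}\cap H_j$ extends $\overline R$ to a member of $\PR^\infty_\xi$.
Conversely, let $f\in\PR^\infty_\xi$. If $\xi=1$, then $f$ is an open gluing
of constants. If $\xi>1$, write its domain as $\bigcup_iP_i$, where $P_i$ is
$\Pii{\eta_i}$ with $\eta_i<\xi$ and $f$ has a constant value $v_i$ on $P_i$.
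By the minimality of $\xi$, both $\chi_{P_i}$ and $\chi_{\neg P_i}$ lie in
$\F_R$. By Lemma \ref{l:search}, so does $n(x)=\min\{i:x\in P_i\}$. By Lemma
\ref{l:sum}, so does
$$f(x)=\sum_{i<n(x)+1}v_i\,\chi_{P_i}(x).$$
Thus $\F_R\approx\PR^\infty_\xi$.

In each case we conclude with Prop.\ref{p:jumps} and
Thm.\ref{thm:transfer}.
\end{proof}

\section{Conclusion}

On a cone, every Borel semantics of integers has a degree in one well-ordered
scale. This degree determines its table complexity up to a constant
(Thm.\ref{thm:A}). Under the laws (M) and (S), it also determines the
complexity itself up to $O(m^A)$, except at the successors of the classes
$\Del\xi$, where $K_{\max}$ and $K_{\min}$ appear as two further possibilities
(Thm.\ref{thm:B}). Indexed sums confine a Borel semantics to the transfinite
Min/Max hierarchy (Thm.\ref{thm:C}).

We leave two questions open. The first is to describe the representations of
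Thm.\ref{thm:B} up to an additive constant. By Rk.\ref{rk:sharp}, the answer
must involve the growth of the integers which short programs can name. The
second is whether, under the axiom of determinacy, Thm.\ref{thm:A} extends
beyond the Borel sets. Our proof does not apply to algebras which are
$\xi$-closed for every countable $\xi$, since they have no level.

\begin{thebibliography}{99}
\bibitem{BDC} V. Becher, S. Daicz, G. Chaitin. A highly random number. In
\emph{Combinatorics, Computability and Logic}, Springer, 2001, 55--68.
\bibitem{BGGO} R. Beigel, W. Gasarch, J. Gill, J. Owings. Terse, superterse,
and verbose sets. \emph{Information and Computation} 103 (1993), 68--85.
\bibitem{CMM} R. Carroy, A. Medini, S. M\"uller. Constructing Wadge classes.
arXiv:1907.07612.
\bibitem{DDW} A. Day, R. Downey, L. Westrick. Three topological reducibilities
for discontinuous functions. arXiv:1906.07600.
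\bibitem{FG} M. Ferbus-Zanda, S. Grigorieff. Kolmogorov complexity and set
theoretical representations of integers, I. arXiv:0801.0353.
\bibitem{FG2} M. Ferbus-Zanda, S. Grigorieff. Kolmogorov complexities
$K_{\max}$, $K_{\min}$ on computable partially ordered sets. arXiv:0801.0351.
\bibitem{FG3} M. Ferbus-Zanda, S. Grigorieff. Refinement of the ``up to a
constant'' ordering using constructive co-immunity and alike. Application to
the Min/Max hierarchy of Kolmogorov complexities. arXiv:0801.0350.
\bibitem{Ke} A. Kechris. \emph{Classical Descriptive Set Theory}. Springer,
1995.
\bibitem{Ki} T. Kihara. Topological reducibilities for discontinuous functions
and their structures. arXiv:1906.10573.
\bibitem{KM} T. Kihara, A. Montalb\'an. On the structure of the Wadge degrees
of BQO-valued Borel functions. arXiv:1705.07802.
\bibitem{Lo} A. Louveau. Some results in the Wadge hierarchy of Borel sets. In
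\emph{Cabal Seminar 79--81}, Lecture Notes in Math.\ 1019, Springer, 1983.
\bibitem{Ma} D. A. Martin. Borel determinacy. \emph{Annals of Mathematics} 102
(1975), 363--371.
\bibitem{MMSV} An. Muchnik, I. Mezhirov, A. Shen, N. Vereshchagin. Game
interpretation of Kolmogorov complexity. arXiv:1003.4712.
\bibitem{Se} V. Selivanov. Well quasiorders and hierarchy theory.
arXiv:1809.02941.
\bibitem{St} J. Steel. A classification of jump operators. \emph{Journal of
Symbolic Logic} 47 (1982), 347--358.
\bibitem{We} L. Westrick. A note on the diamond operator. arXiv:2001.09372.
\end{thebibliography}
\end{document}
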